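\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\hA}{\hat{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fl}{\mathfrak{l}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{Counting true and spurious minima of the shooting objective for Riemannian logarithms on Stiefel and flag manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

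\begin{abstract}
The Riemannian logarithm on a Stiefel or flag manifold can be sought by minimizing, over the initial velocity, the squared Frobenius distance from the end of a geodesic to the target. We ask how many local minima this function has, and how many of them miss the target. For each metric in the family containing the embedded and canonical metrics, and almost every target, the number of geodesics of length at most $L$ reaching the target is asymptotic to $cL^r$, with $c>0$ and an explicit integer $r$. For $n\times p$ frames with $n\geq 2p$, we have $r=p$ for the canonical metric and $r=p+\lfloor p/2\rfloor$ for all the others. For every non-canonical metric and almost every target, the number of spurious local minima also grows like $L^r$. They trap a positive fraction of the initial guesses, and their residuals accumulate at zero. For the canonical metric, spurious minima have this growth on an open set of targets, except in the locally symmetric cases, where almost every target has none. We compute both constants for $3\times 2$ frames.

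\medskip\noindent\textbf{Mathematics Subject Classification} 65K10 $\cdot$ 53C22 $\cdot$ 53C30 $\cdot$ 90C26
\end{abstract}

\section{Introduction}
Averaging and interpolating orthonormal frames require the Riemannian logarithm of the Stiefel manifold, that is, the initial velocity of a shortest geodesic from a point $\tY$ to a target $Z$. The embedded and canonical metrics of \cite{EAS} belong to a one-parameter family \cite{HML}, whose geodesics are products of two matrix exponentials \cite{HML,Nguyen,ZH}. The logarithm is computed iteratively \cite{Bryner,ZH,MZM,Sutti}; see \cite{WL} for an obstruction to a closed formula.

Nguyen \cite{Nguyen} applies a trust-region solver to $F(\eta)=\frac12\|\Exp_{\tY}\eta-Z\|^2$, and to a similar function on flag manifolds. He points out that the solver may find a geodesic that is not the shortest, or stop at a local minimum whose geodesic does not reach $Z$. We call a local minimum of the second kind \emph{spurious}. His experiments record failures but do not exhibit such a minimum, and the published convergence theorems we know for the Stiefel logarithm are local. By \cite{LKB}, a parametrization preserves the local minima of all cost functions exactly when it is open. This does not decide the matter for one particular cost: the exponential map of the round $2$-sphere is not open, yet for almost every target $F$ has no spurious minimum there. We ask \emph{how many minima of each kind $F$ has}.

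The global minimizers are the geodesics from $\tY$ to $Z$. We show that for almost every $Z$, the number of those of length at most $L$ is asymptotic to $c_0(Z)L^r$ with $c_0(Z)>0$. On the Stiefel manifold of $n\times p$ frames, $n>p$,
$$r=\min(p,\lfloor n/2\rfloor)+\begin{cases}0&\text{for the canonical metric,}\\ \lfloor p/2\rfloor&\text{for every other metric in the family.}\end{cases}$$
There is a similar formula for flags. On a compact symmetric space such a count is a lattice point count in a flat, and on a general manifold the homology of the loop space gives lower bounds \cite{Paternain}. Since $r$ depends on the metric, topology alone cannot give it. We have not found this count in the literature.

Our main result is that for every non-canonical metric, including the embedded one, and \emph{almost every} target, the number of strict spurious minima is asymptotic to $c_1(Z)L^r$ with $c_1(Z)>0$. Thus a positive proportion of the minima are spurious, however close $Z$ is to $\tY$. The reason is that the geodesic formula exponentiates a matrix and also a multiple of one of its blocks, so the frequencies of a geodesic obey an inequality. The frequencies with which $Z$ can be reached therefore fill a region with a boundary, and just beyond this boundary each period produces a near miss. For the canonical metric we prove $c_1>0$ on an open set of targets, outside a short list of locally symmetric cases.

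Several ingredients are classical. Eigenvalues are used as action variables as in \cite{GS}, and long trajectories are counted by lattice points in the spirit of \cite{BT}. Folds of exponential maps were studied in \cite{Warner}, and the positivity we use is that of optical Lagrangian maps \cite{Chekanov}. Our short example for the canonical metric starts from a conjugate point found in \cite{AM}.

Section~\ref{sec:not} fixes notation. Section~\ref{sec:freq} separates the frequencies of a geodesic from its phases, and Section~\ref{sec:fold} collects facts on folds. We count minima in Section~\ref{sec:count}, prove the existence of spurious ones in Section~\ref{sec:spur}, and compute an example in Section~\ref{sec:ex}.

\section{Notations and background}\label{sec:not}
All matrices are real unless stated otherwise, $\langle X,X'\rangle=\Tr X^\sfT X'$, and $\|\cdot\|$ is the Frobenius norm. Let $\St_{p,n}$ be the manifold of $n\times p$ matrices with $Y^\sfT Y=I_p$. Throughout, $M$ is either $\St_{p,n}$ (meaning $\SO(n)$ if $p=n$) or the flag manifold $\St_{p,n}/(\mathrm{O}(d_1)\times\dots\times\mathrm{O}(d_q))$, where $d_1+\dots+d_q=p$. For the Stiefel manifold we set $q=p$ and $d_1=\dots=d_q=1$. In both cases $d_0=k=n-p$, and $N=\dim M>0$. Let $\fl$ be the space of antisymmetric block-diagonal matrices with blocks of sizes $d_1,\dots,d_q$. It is zero in the Stiefel case.

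By homogeneity we take $\tY$ to be the first $p$ columns of $I_n$. The tangent space $\cT$ at $\tY$ consists of pairs $\eta=(A,R)$, where $A$ is $p\times p$ antisymmetric with zero diagonal blocks and $R\in\R^{k\times p}$. For $\alpha>0$ the metric, written $(\cdot,\cdot)$, is $|\eta|^2=\alpha\|A\|^2+\|R\|^2$. It is the embedded metric for $\alpha=1$ and the canonical one for $\alpha=\frac12$. By \cite{Nguyen}, the geodesics are
\begin{equation}\label{eq:geo}
\Exp t\eta=\exp(t\hA)\,\tY\exp(t(1-2\alpha)A),\qquad \hA=\begin{bmatrix}2\alpha A&-R^\sfT\\ R&0\end{bmatrix},
\end{equation}
followed by the quotient map for flags. If $k=0$ or $q=1$, changing $\alpha$ at most rescales the metric, and \textbf{we then set $\alpha=\frac12$}. Thus $\alpha\neq\frac12$ always implies $k\geq1$ and $q\geq2$.

We embed $M$ by $\iota(Y)=Y$ in the Stiefel case. For flags, $\iota(Y)=Y\Lambda Y^\sfT$, where $\Lambda$ is scalar on each block, with distinct nonzero values. Set
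$$f_Z(Y)=\tfrac12\|\iota(Y)-\iota(Z)\|^2,\qquad F=f_Z\circ\Exp .$$
The search in \cite{Nguyen} is restricted to the column span of $\tY$ and $Z$. For almost every $Z$, the objective used there is, up to a constant, our $F$ with $n$ replaced by $\min(n,2p)$. Our results hold for all $n$, so they cover both the full and the restricted search.

A \emph{solution} is a vector with $\Exp\eta=Z$. A local minimizer of $F$ is \emph{spurious} if it is not a solution, and \emph{nondegenerate} if its Hessian is positive definite. A \emph{second-order critical point} is a critical point with positive semidefinite Hessian. Among the strict local minimizers with $|\eta|\leq L$, let $N_0(L)$ be the number of solutions and $N_1(L)$ the number of spurious ones. By Sard's theorem, for almost every $Z$ all solutions are nondegenerate, so that $N_0(L)$ is the number of geodesics from $\tY$ to $Z$ of length at most $L$.

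We use standard facts on dimension, stratification and curve selection for semialgebraic sets. In particular, a smooth semialgebraic map whose rank is at most $s$ on each stratum of a set sends that set to one of dimension at most $s$. The word \emph{definable} refers to the o-minimal structure $\R_{\mathrm{an}}$, which contains the semialgebraic sets and the restrictions of $\sin$ and $\cos$ to bounded intervals. A definable subset of $\R$ is a finite union of points and intervals, a countable definable set is finite, and the finite members of a definable family have bounded size. See \cite{DM} for these facts.

\section{Frequencies of geodesics on Stiefel and flag manifolds}\label{sec:freq}
Define $r=r_1+r_2$, where $r_2=0$ if $\alpha=\frac12$, and otherwise both terms are given by
\begin{equation}\label{eq:r}
r_1=\min\Big(\lfloor n/2\rfloor,\ n-\max_{i\geq0}d_i\Big),\qquad r_2=\min\Big(\lfloor p/2\rfloor,\ p-\max_{i\geq1}d_i\Big).
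\end{equation}
The formula for $r_1$ is used for every $\alpha$. An $n\times n$ antisymmetric matrix with a zero diagonal block of size $d$ has rank at most $2(n-d)$, so $\hA$ has rank at most $2r_1$. Conversely, one can choose $r_1$ disjoint pairs of indices, each meeting two different blocks. We call such a family of pairs a \emph{matching}. The matrices $\hA$ supported on it realize every spectrum of rank at most $2r_1$. When $\alpha\neq\frac12$, the same applies to $A$ and $r_2$. We can therefore write
$$\hA=\sum_{j\leq r_1}\lambda_jJ_j,\qquad (1-2\alpha)A=\sum_{r_1<j\leq r}\lambda_jJ_j,$$
where in each sum the $\lambda_j\geq0$ are in decreasing order and the $J_j$ generate unit-speed rotations in mutually orthogonal planes. We call $\lambda(\eta)\in\R^r$ the vector of \emph{frequencies}. It is continuous, semialgebraic and positively homogeneous of degree one, and
\begin{equation}\label{eq:norm}
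|\eta|^2=\sum_j\kappa_j\lambda_j^2,\qquad \kappa_j=1\ \ (j\leq r_1),\qquad \kappa_j=\frac{2\alpha}{1-2\alpha}\ \ (j>r_1).
\end{equation}
In particular $\lambda$ is proper.

Let $\cW\subset\R^r$ be the open convex cone where each of the two groups of frequencies is positive and strictly decreasing, and let $U=\lambda^{-1}(\cW)$. On $U$ the $\lambda_j$ and $J_j$ are analytic and semialgebraic. Off $U$ we fix any semialgebraic choice of the $J_j$. For $\theta\in\TT^r=\R^r/2\pi\ZZ^r$, let $\Phi(\eta,\theta)\in M$ be the point represented by
\begin{equation}\label{eq:Phi}
Y=G_1\tY G_2,\qquad G_1=\exp\sum_{j\leq r_1}\theta_jJ_j,\qquad G_2=\exp\sum_{j>r_1}\theta_jJ_j .
\end{equation}
Then $\Exp\eta=\Phi(\eta,\lambda(\eta))$. The map $\Phi$ is semialgebraic in $(\eta,\cos\theta,\sin\theta)$, and on $U$ it is unchanged by positive scaling of $\eta$.

Let $U_0\subset U$ be the open cone where $\lambda$ is a submersion. For $b\in\R^r$, put $B_1=\sum_{j\leq r_1}b_jJ_j$ and $B_2=\sum_{j>r_1}b_jJ_j$, and let $\partial_b$ be the derivative with respect to $\theta$ in the direction $b$.

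\begin{lemma}\label{lem:reg}
A vector $\eta\in U$ lies outside $U_0$ if and only if there are $b\neq0$ and $z\in\fl$ with
\begin{equation}\label{eq:crit}B_1\tY+\tY B_2=\tY z.\end{equation}
In that case $\partial_b\Phi(\eta,\theta)=0$ for all $\theta$. The set $\cT\setminus U_0$ has dimension less than $N$.
\end{lemma}
\begin{proof}
Let $V=(V_A,V_R)\in\cT$. First-order perturbation of simple eigenvalues gives $d\lambda_j(V)=\frac12\langle J_j,\hat V\rangle$ for $j\leq r_1$, and $d\lambda_j(V)=\frac12(1-2\alpha)\langle J_j,V_A\rangle$ for $j>r_1$. Hence, in the Stiefel metric,
$$\sum_j\kappa_jb_j\,d\lambda_j(V)=(B_1\tY+\tY B_2,\,V).$$
The orthogonal complement of $\cT$ in the Stiefel tangent space is $\tY\fl$. This proves the criterion.

If \eqref{eq:crit} holds, then $B_1=\diag(B',B'')$ with $B'=z-B_2$. Since $B_1$ commutes with $\hA$, we have $B'A=AB'$ and $B''R=RB'$. So $z$ commutes with $A$, hence with $G_2$. It follows that $\partial_bY=G_1\tY zG_2=Yz$, which projects to zero in $M$.

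Matchings show that each group of frequencies, taken separately, is positive, simple and submersive at some point. These are Zariski-open conditions, expressed through the coefficients of the characteristic polynomial, so they hold off a set of lower dimension. This proves the last claim for $\alpha=\frac12$.

For $\alpha\neq\frac12$ we have $k\geq1$, and we impose two more generic conditions: the nonzero singular values of $R$ are simple, and $R$ annihilates no complex eigenvector of $A$ with nonzero eigenvalue. Suppose \eqref{eq:crit} holds. The antisymmetric matrices $B'$ and $B''$ commute with $R^\sfT R$ and $RR^\sfT$ respectively, so they vanish on the simple eigenvectors of these matrices. Thus $\im B'\subset\ker R$ and $\im B''\subset\ker R^\sfT$. Now $\hA$ is invertible on $\im B_1=\im B'\oplus\im B''$, which is a sum of its rotation planes. It vanishes on $\im B''$, so $B''=0$. It equals $2\alpha A$ on $\im B'$, so $B'=0$ by the second condition. Then $B_2\in\fl$, and $B_2=0$ because the second group of frequencies is submersive. Hence $b=0$.
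\end{proof}

For $\nu\in\cW$, let $C_\nu=\lambda^{-1}(\nu)$, let $\Phi_\nu$ be the restriction of $\Phi$ to the compact set $C_\nu\times\TT^r$, and put $F_\nu=f_Z\circ\Phi_\nu$. The part $(C_\nu\cap U_0)\times\TT^r$ is a manifold of dimension $N$. Derivatives of $\Phi_\nu$ and $F_\nu$ are always taken on this part.

\begin{lemma}\label{lem:lag}
Let $\Xi=\sum_j\nu_j\partial/\partial\theta_j$. On $(C_\nu\cap U_0)\times\TT^r$, the map $v=d\Phi_\nu(\Xi)$ is an immersion into $TM$, and $(v,d\Phi_\nu)=\sum_j\kappa_j\nu_j\,d\theta_j$.
\end{lemma}
\begin{proof}
On the Stiefel manifold, $v=\hA Y+(1-2\alpha)YA$ is the image of $\eta$ under the isometry given by $G_1$ and $G_2$. We have $Y^\sfT v=A$, so $v$ is horizontal. For antisymmetric $X$ and $X'$,
\begin{equation}\label{eq:mom}
(v,XY)=\tfrac12\langle\hA,X\rangle,\qquad (v,YX')=\alpha\langle A,X'\rangle .
\end{equation}
This is immediate at $\theta=0$, and holds for all $\theta$ because $G_1$ commutes with $\hA$ and $G_2$ with $A$.

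A variation of $\eta$ changes the $J_j$, $j\leq r_1$, by $[\Omega,J_j]$ for a common antisymmetric $\Omega$. So
$$dG_1\,G_1^{-1}=\Omega-G_1\Omega G_1^{-1}+\sum_{j\leq r_1}J_j\,d\theta_j,$$
and $\Omega-G_1\Omega G_1^{-1}$ is orthogonal to $\hA$. The same computation applies to $G_2^{-1}dG_2$ and $A$. Substituting $dY=dG_1G_1^{-1}Y+YG_2^{-1}dG_2$ into \eqref{eq:mom} gives the formula for $(v,d\Phi_\nu)$.

Suppose $dv(V,b)=0$. By \eqref{eq:mom}, $\hA$ is a smooth function of $v\in TM$, so $V=0$. The lifted pair $(Y,v)$ must move tangentially to its orbit under the block-diagonal group, so $\partial_bY=Yz$ and $\partial_bv=vz$ for some $z\in\fl$. As $Y^\sfT v=A$ does not depend on $\theta$, $z$ commutes with $A$, hence with $G_2$. Then $\partial_bY=Yz$ is \eqref{eq:crit}, and $b=0$ by Lemma~\ref{lem:reg}.
\end{proof}

\section{Folds}\label{sec:fold}
A singular point of a map between manifolds of equal dimension is a \emph{fold} if the kernel of the differential is a line, along which the Jacobian determinant has nonzero derivative. By the Morse lemma with parameters, the map is then $(s,w)\mapsto(s^2,w)$ in suitable coordinates. For a smooth family of maps, these coordinates can be chosen to depend smoothly on the parameter.

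Let $\phi:P\to M$ with $\dim P=N$, let $\Xi$ be a vector field on $P$, and let $v=d\phi(\Xi)$. We call $\phi$ \emph{optical} if $v:P\to TM$ is an immersion and the one-form $(v,d\phi)$ is closed. The maps $\Phi_\nu$ are optical by Lemma~\ref{lem:lag}. So is $\Exp$, with $\Xi$ the radial field, because the geodesic flow is a diffeomorphism and $(v,d\Exp)=\frac12d|\eta|^2$ by the Gauss lemma.

Write $S=d\phi$ and $S'=\nabla v$. The two conditions say that $S$ and $S'$ have no common kernel and that $(S'V,SW)=(SV,S'W)$. Hence $S'$ maps $K=\ker S$ bijectively onto $(\im S)^\perp$. Extending vectors as constant fields in a chart of $P$, set
$$c(V_1,V_2,W)=(S'V_1,\nabla_W(SV_2)),\qquad V_1,V_2\in K .$$
This does not depend on the chart. We call $V\mapsto c(V,V,V)$ the \emph{cubic form} on $K$. Since $\nabla_\Xi(SV)-S'V\in\im S$,
\begin{equation}\label{eq:pos}c(V_1,V_2,\Xi)=(S'V_1,S'V_2).\end{equation}

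\begin{lemma}\label{lem:opt}
Let $x_0$ be a singular point of an optical map.
\begin{enumerate}
\item Along the flow line of $\Xi$, the Jacobian vanishes at $x_0$ to order exactly $\dim K$.
\item If $\dim K=1$, then $x_0$ is a fold if and only if the cubic form is nonzero.
\item If the cubic form is nonzero, then $x_0$ is a limit of folds, whatever $\dim K$ is.
\end{enumerate}
\end{lemma}
\begin{proof}
For complex $V$ we have $|S'V+iSV|^2=|S'V|^2+|SV|^2$, so $\det(S'+\mu S)$ is a nonzero polynomial in $\mu$. Choose a real $\mu$ for which $S'+\mu S$ is invertible near $x_0$. The form $\Sigma(V,W)=(S'V+\mu SV,SW)$ is symmetric and has the same kernel as $S$. Its determinant is the Jacobian times a nonvanishing factor. At $x_0$, its derivative in a direction $W$, restricted to $K$, is $c(\cdot,\cdot,W)$. Thus $c$ is symmetric in its first two arguments. Since $\nabla_W(SV)=\nabla_V(SW)$, it is fully symmetric on $K$.

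At $x_0+\epsilon W$, the Schur complement of $\Sigma$ on $K$ is $\epsilon\,c(\cdot,\cdot,W)+O(\epsilon^2)$. Together with \eqref{eq:pos}, this gives the first two claims.

For the third, give $K$ the inner product \eqref{eq:pos}, and let $e$ maximize the cubic form on the unit sphere, with value $\gamma>0$. By the first- and second-order conditions, $e$ is an eigenvector of $c(\cdot,\cdot,e)$ with eigenvalue $\gamma$, and the other eigenvalues are at most $\gamma/2$. At $x_0+\epsilon(e-\tau\Xi)$, the Schur complement divided by $\epsilon$ tends to $c(\cdot,\cdot,e)-\tau I$, uniformly for $\tau\in[3\gamma/4,2\gamma]$. For small $\epsilon$, its top eigenvalue therefore changes sign on this interval while the others stay negative. We obtain singular points tending to $x_0$ whose kernels are lines tending to $\R e$. Their cubic forms are nonzero by continuity, so they are folds.
\end{proof}

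Suppose a submanifold $P_1\subset P$ is tangent to $\Xi$ and is mapped into a totally geodesic submanifold of $M$ of the same dimension as $P_1$. The restriction of $\phi$ is then optical, and its cubic form is a restriction of that of $\phi$. By Lemma~\ref{lem:opt}, \emph{a fold of the restriction is a limit of folds of $\phi$}.

\begin{lemma}\label{lem:trap}
Let $\phi_\nu:P\to M$ be a smooth family, and let $x_0$ be a fold of $\phi_{\nu_0}$ with value $Y_0$. Choose coordinates $(t,w)$ on $M$, depending on $\nu$, in which $\phi_\nu(s,w)=(s^2,w)$. If $(\nu,Z)$ is close to $(\nu_0,Y_0)$ and the coordinate $t_Z$ of $Z$ is negative, then $f_Z\circ\phi_\nu$ has a nondegenerate local minimizer near $x_0$. Its value is positive, is continuous in $(\nu,Z)$, and tends to zero at $(\nu_0,Y_0)$.
\end{lemma}
\begin{proof}
Write $g(t,w)$ for $f_Z$. The minimum of $f_{Y_0}$ at $Y_0$ is nondegenerate, so $g$ has positive definite Hessian on a fixed ball for all nearby $(\nu,Z)$. Let $w_*$ minimize $g(0,\cdot)$ there. It depends smoothly on $(\nu,Z)$. If $t_Z<0$, then $g(0,w_*)>0$, and convexity gives
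$$0=g(Z)\geq g(0,w_*)+t_Z\,\partial_tg(0,w_*).$$
So $\partial_tg(0,w_*)>0$. The function $g(s^2,w)$ is critical at $(0,w_*)$, with positive definite Hessian $\diag(2\partial_tg,\partial_w^2g)$.
\end{proof}

\section{Counting the minima of the objective function}\label{sec:count}
Far from the origin, a bounded change of the frequencies runs through a full period of the phases but hardly changes the direction of $\lambda$. There $F$ looks like a periodic repetition of $F_\nu$.

\begin{lemma}\label{lem:avg}
Let $\eta_0\in U_0$, $\nu=\lambda(\eta_0)$, and let $(\eta_0,\theta_0)$ be a nondegenerate local minimizer of $F_\nu$. There is an open cone $\Gamma\ni\nu$ such that every sufficiently long $m\in\Gamma\cap2\pi\ZZ^r$ gives a nondegenerate local minimizer $\eta_m$ of $F$, with $\lambda(\eta_m)-m$ close to $\theta_0$. It is a solution if and only if $\Phi(\eta_0,\theta_0)=Z$. As $m\to\infty$ with direction tending to that of $\nu$, we have $F(\eta_m)\to F_\nu(\eta_0,\theta_0)$.

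If $\Phi(\eta_0,\theta_0)\neq Z$, there is $\delta>0$ with the following two properties for large $L$. The ball $|\eta|\leq L$ contains at least $\delta L^r$ nondegenerate spurious minimizers. At least a fraction $\delta$ of its volume consists of points from which no path of nonincreasing $F$ leads to a solution.
\end{lemma}
\begin{proof}
Near the ray through $\eta_0$, take coordinates $(\lambda,x)$ with $x\in\R^{N-r}$ homogeneous of degree zero. For $m\in2\pi\ZZ^r$, replace $\lambda$ by $\theta=\lambda-m$. In these coordinates
\begin{equation}\label{eq:avg}\Exp=\Phi_{m+\theta}(x,\theta).\end{equation}
The right side depends on its subscript only through the direction of that subscript. So on a fixed small box around $(x(\eta_0),\theta_0)$, it is as $C^2$-close to $\Phi_\nu$ as we like, once $\Gamma$ is narrow and $m$ is long. Hence $F$ has exactly one critical point $\eta_m$ in the box. It is a nondegenerate minimizer, and its value has the stated limit. If $\Phi(\eta_0,\theta_0)=Z$, nondegeneracy makes $\Phi_\nu$ a local diffeomorphism there, so the perturbed map also takes the value $Z$ in the box. Otherwise we may take the box so small that $F>0$ on it.

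In the second case, choose a level $h$ strictly between $F_\nu(\eta_0,\theta_0)$ and the minimum of $F_\nu$ on the boundary of the box. After narrowing $\Gamma$, for all long $m$ we have $F>h$ on this boundary and $F<h$ on a fixed smaller box. A path of nonincreasing $F$ that starts in the smaller box cannot leave the larger one. The boxes for different $m$ are disjoint. The smaller box has volume at least a constant times $|m|^{N-r}$, because the Jacobian of $(\lambda,x)\mapsto\eta$ is homogeneous of degree $N-r$ in $\lambda$. Summing over the $m$ of length at most a small multiple of $L$ gives both bounds.
\end{proof}

Let $D=\lambda(\{|\eta|\leq1\})$, a compact semialgebraic subset of $\R^r$.

\begin{theorem}\label{thm:count}
Let $r=r_1+r_2$ be as in Section~\ref{sec:freq}. For every target $Z$, the limits
$$c_i(Z)=\lim_{L\to\infty}L^{-r}N_i(L),\qquad i=0,1,$$
exist and are finite. For almost every $Z$,
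\begin{equation}\label{eq:c0}
c_0(Z)=\frac1{(2\pi)^r}\int_{D\cap\cW}\#\Phi_\nu^{-1}(Z)\,d\nu>0 .
\end{equation}
In particular, for almost every $Z$ the number of geodesics from $\tY$ to $Z$ of length at most $L$ is asymptotic to $c_0(Z)L^r$.
\end{theorem}
\begin{proof}
For every real $m\in\R^r$, consider the function $\eta\mapsto f_Z(\Phi(\eta,\lambda(\eta)-m))$ on the open set where $\lambda(\eta)-m\in(-1,7)^r$. These functions form a definable family, and they agree with $F$ when $m\in2\pi\ZZ^r$. Among their strict local minimizers with $\lambda(\eta)-m\in[0,2\pi)^r$, let $n_0(m)$ count those of value zero and $n_1(m)$ those of positive value. Any function on $\R^N$ has at most countably many strict local minimizers. So $n_0$ and $n_1$ are finite, bounded and definable.

By \eqref{eq:norm}, $|\eta|\leq L$ if and only if $\lambda(\eta)\in LD$. Only $o(L^r)$ lattice cells meet the boundary of $LD$, so
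$$N_i(L)=\sum_{m\in LD\cap2\pi\ZZ^r}n_i(m)+o(L^r).$$
For a definable family of sets contained in balls of radius $O(L)$, the number of lattice points differs from the volume divided by the covolume by $O(L^{r-1})$ \cite{BW}. Applying this to the level sets of $n_i$ in $LD$ gives
$$L^{-r}N_i(L)=(2\pi)^{-r}\int_Dn_i(L\nu)\,d\nu+o(1).$$
For each $\nu$, the definable integer-valued function $L\mapsto n_i(L\nu)$ is eventually constant. Dominated convergence now shows that the limits exist.

Next consider the proper map between manifolds of dimension $N+r$,
\begin{equation}\label{eq:Psi}
\Psi:U\times\TT^r\to\cW\times M,\qquad \Psi(\eta,\theta)=(\lambda(\eta),\Phi(\eta,\theta)).
\end{equation}
Its regular points lie in $U_0\times\TT^r$. There, in the coordinates $(\lambda,x,\theta)$, it has the same kernel and Jacobian as $\Phi_\nu$. By the theorems of Sard and Fubini, for almost every $Z$, the $\nu$ for which $(\nu,Z)$ is a regular value form an open cone of full measure in $\cW$.

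Fix such a $\nu$. The set $\Phi_\nu^{-1}(Z)$ is finite, and by Lemma~\ref{lem:avg} each of its points gives one solution per long lattice vector in a narrow cone around $\nu$. There are no other long solutions in a narrow enough cone. Indeed, take solutions $\eta_i\to\infty$ such that the direction of $\lambda(\eta_i)$ tends to that of $\nu$. After rescaling the first component, a subsequence of $(\eta_i,\lambda(\eta_i)\bmod2\pi)$ converges to a point of $\Phi_\nu^{-1}(Z)$. So these solutions eventually lie in the boxes of Lemma~\ref{lem:avg}, each of which contains only one. The remaining directions form a closed null set and contribute $o(L^r)$, because $n_0$ is bounded. This proves the equality in \eqref{eq:c0}.

Finally, for $\eta\in U_0$ the curve $t\mapsto(\eta,t\lambda(\eta))$ is a flow line of $\Xi$. By Lemma~\ref{lem:opt}, it meets the singular set of $\Psi$ only at isolated times. By homogeneity, $(\eta,\lambda(\eta))$ is then a regular point of $\Psi$ for almost every $\eta$. The map $\Exp$ is onto and sends null sets to null sets, so almost every $Z$ is $\Exp\eta$ for such an $\eta$. For this $Z$, the set $\Phi_\nu^{-1}(Z)$ is nonempty for $\nu$ in an open cone, and the integral is positive.
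\end{proof}

For $\St_{40,1000}$, one of the test manifolds of \cite{Nguyen}, the exponent is $40$ for the canonical metric and $60$ for every other metric in the family.

\section{Spurious minima}\label{sec:spur}
\subsection{Non-canonical metrics}
\begin{theorem}\label{thm:main}
Let $\alpha\neq\frac12$, so that $M$ is a Stiefel manifold with $2\leq p<n$ or a flag manifold with $q\geq2$ and $p<n$. For almost every target $Z$, the following hold.
\begin{enumerate}
\item We have $c_1(Z)>0$. So the proportion of spurious minimizers among the strict local minimizers of length at most $L$ has a limit in $(0,1)$.
\item There is $\delta>0$ such that, for large $L$, at least a fraction $\delta$ of the ball $|\eta|\leq L$ consists of points from which no path of nonincreasing $F$ leads to a solution.
\item The values of $F$ at its nondegenerate spurious minimizers are dense in some interval $[0,\epsilon]$, $\epsilon>0$.
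\end{enumerate}
\end{theorem}
\begin{proof}
Let $E\subset\cW\times M$ be the image under $\Psi$ of all points of $U\times\TT^r$, other than the regular points and folds that lie in $U_0\times\TT^r$. It is semialgebraic, and we claim
\begin{equation}\label{eq:E}\dim E\leq N+r-2.\end{equation}
There are three kinds of points to consider.

First, $U\setminus U_0$ has dimension at most $N-1$. For $\eta$ in this set, $\Phi(\eta,\TT^r)$ has dimension at most $r-1$ by Lemma~\ref{lem:reg}. So these points contribute a set of dimension at most $N+r-2$.

Second, at points of corank at least two, the rank of $\Psi$ is at most $N+r-2$.

Third, consider a point of $U_0\times\TT^r$ of corank one that is not a fold. By Lemma~\ref{lem:opt} the Jacobian has a simple zero there, so the singular set is a smooth hypersurface nearby. The kernel is tangent to this hypersurface, since the point is not a fold. So the restriction of $\Psi$ to the hypersurface has rank $N+r-2$ at the point. Stratifying the last two sets proves \eqref{eq:E}.

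Hence, for almost every $Z$, the slice $E_Z=\{\nu:(\nu,Z)\in E\}$ has dimension at most $r-2$. Fix such a $Z$ for which \eqref{eq:c0} also holds, and let
$$\Delta=\{\nu\in\cW:\ Z\in\im\Phi_\nu\}.$$
This set is semialgebraic, and it is closed in $\cW$ because $\Psi$ is proper. It has interior points by \eqref{eq:c0}. It is not all of $\cW$: we have $r_2\geq1$, and since $2\alpha A$ is a block of $\hA$, comparing operator norms gives
\begin{equation}\label{eq:ineq}
\lambda_1(\eta)\geq\frac{2\alpha}{|1-2\alpha|}\,\lambda_{r_1+1}(\eta)\qquad\text{for all }\eta,
\end{equation}
while $\cW$ imposes no relation between the two groups of frequencies.

The boundary of $\Delta$ therefore disconnects the convex set $\cW$, so it has dimension $r-1$. Choose a point $\nu_0$ of this boundary outside $E_Z$. Since $\Delta$ is closed, $(\nu_0,Z)$ has a preimage under $\Psi$. This preimage is not a regular point, or $\nu_0$ would be interior to $\Delta$. By the choice of $\nu_0$, it lies in $U_0\times\TT^r$ and is a fold of $\Psi$. Equivalently, it is a fold of $\Phi_{\nu_0}$ with value $Z$.

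Apply Lemma~\ref{lem:trap} to the family $\Phi_\nu$ near this fold. If $\nu\notin\Delta$ is close to $\nu_0$, then $Z$ is not in the image of $\Phi_\nu$, so $t_Z<0$. Thus $F_\nu$ has a nondegenerate local minimizer with positive value. Lemma~\ref{lem:avg} and Theorem~\ref{thm:count} give the first two claims.

By curve selection, $\nu$ can tend to $\nu_0$ along a path outside $\Delta$. The values of the corresponding minimizers are positive, vary continuously and tend to zero, so they cover an interval $(0,\epsilon]$. By Lemma~\ref{lem:avg}, each of them is a limit of values of $F$ at nondegenerate spurious minimizers.
\end{proof}

By the third claim, no positive tolerance on $F$ separates all the spurious minimizers from the solutions.

\subsection{The canonical metric}
For $\alpha=\frac12$ there is no inequality \eqref{eq:ineq}, and we exhibit a fold directly. Let $x_*\approx2.0288$ be the smallest positive root of $\tan x=-x$.

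\begin{theorem}\label{thm:can}
Let $\alpha=\frac12$. Suppose at least three of $d_0,\dots,d_q$ are nonzero and one of them is at least $2$. For the Stiefel manifold this means $2\leq p\leq n-2$. Then $c_1(Z)>0$ on an open set of targets whose closure contains $\tY$. Moreover, for each $\ell>\sqrt2\,x_*\approx0.9133\pi$, there is a nonempty open set of targets for which $F$ has a nondegenerate spurious minimizer of length less than $\ell$.
\end{theorem}
\begin{proof}
Here $\Exp\eta=\exp(\hA)\tY$, where $\hA$ is any antisymmetric matrix with zero diagonal blocks, and $r=r_1$. Order the block sizes as $e_1\geq e_2\geq\cdots$. Take two indices from the largest block and one from each of the next two. We have $n\geq2e_2+1$, and $n\geq\max(5,4e_4)$ if there is a fourth nonempty block. So every remaining block has size at most $\max(e_1-2,\lceil(n-4)/2\rceil)$. The remaining indices therefore contain a matching with $r-2$ pairs.

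Identify the span of the four chosen coordinates with $\C^2$, so that the two from the largest block form the second complex coordinate. Let $H=\mathrm{U}(2)\times\SO(2)^{r-2}$ act on this $\C^2$ and on the matched pairs. Its Lie algebra is the sum of its part with zero diagonal blocks and its block-diagonal part, which rotates the second complex coordinate. Hence the orbit of $\tY$ is totally geodesic, and it is covered by $S^3\times\TT^{r-2}$. The tangent vectors to the factor $S^3$ that we need are
$$\hA=i\begin{bmatrix}\nu_1-\nu_2&\bar\rho\\ \rho&0\end{bmatrix},\qquad |\rho|^2=\nu_1\nu_2,\qquad \nu_1>\nu_2>0,$$
with eigenvalues $i\nu_1$ and $-i\nu_2$. Give the matched pairs distinct weights in $(0,\nu_2)$. The resulting vectors lie in $U_0$, since all $r$ frequencies vary freely among them.

For fixed $\nu$, restrict $\Phi_\nu$ to these vectors. The restriction is the identity on the last $r-2$ angles, and its $S^3$ component is
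\begin{equation}\label{eq:berger}
(w,w')=\frac1{\nu_1+\nu_2}\Big(\nu_1e^{i\theta_1}+\nu_2e^{-i\theta_2},\ \rho\,(e^{i\theta_1}-e^{-i\theta_2})\Big).
\end{equation}
Near $(\theta_1,\theta_2)=(0,\pi)$, we can use $(\theta_1+\theta_2,\arg w,\arg w')$ as source coordinates in place of $(\theta_1,\theta_2,\arg\rho)$, and $(|w|^2,\arg w,\arg w')$ as target coordinates. Since
$$|w|^2=\frac{\nu_1^2+\nu_2^2+2\nu_1\nu_2\cos(\theta_1+\theta_2)}{(\nu_1+\nu_2)^2},$$
the restriction has a fold there. By the remark after Lemma~\ref{lem:opt}, $\Phi_\nu$ has folds arbitrarily close to this point. Lemmas~\ref{lem:trap} and~\ref{lem:avg} give $c_1>0$ on open sets of targets arbitrarily close to its value. With the other angles set to zero, that value tends to $\tY$ as $\nu_2/\nu_1\to0$.

For the last claim, restrict $\Exp$ itself to the totally geodesic orbit of $\mathrm{U}(2)$. Put $\theta_1=\nu_1=x+\beta$, $\theta_2=\nu_2=x-\beta$ and $u=\beta/x$. Then
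$$w=e^{i\beta}(\cos x+iu\sin x),\qquad |\eta|^2=2x^2(1+u^2).$$
Where $\sin x\neq0$, the angle $\arg w'$ is a coordinate on both sides, so it suffices to find a fold of $(x,\beta)\mapsto w$. The Jacobian of this map is
$$-\sin x\,\Big((1-u^2)\cos x+(1+u^2)\frac{\sin x}{x}\Big).$$
For $\pi/2<x<\pi$, it has a simple zero on the curve $-\tan x/x=(1-u^2)/(1+u^2)$. As $u$ increases from $0$ along this curve, $x$ increases from $x_*$. So $|\eta|$ increases from $\sqrt2\,x_*$, with positive derivative for $0<u<1$. By the Gauss lemma, the derivative of $|\eta|$ along the kernel is zero. The kernel is therefore transverse to the curve, and these points are folds. They are limits of folds of $\Exp$ on $M$, to which we apply Lemma~\ref{lem:trap}.
\end{proof}

The length $\sqrt2\,x_*$ is that of the conjugate point in \cite{AM}. In Table~1 of \cite{Nguyen}, the lowest success rate, $72\%$, occurs on $\St_{2,4}$ with the canonical metric at length $0.99\pi$, a little above this value. We have not tested whether the minima above account for those failures.

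\subsection{The locally symmetric cases}
The cases not covered so far have $\alpha=\frac12$, and either two nonempty blocks or only blocks of size one. They are the spheres, the Grassmann manifolds, and $\SO(n)$ with a bi-invariant metric or a finite quotient of it. Here $c_1=0$ almost everywhere, in a strong form.

\begin{proposition}\label{prop:sym}
In these cases, for almost every $Z$, every second-order critical point of $F$ is a solution.
\end{proposition}
\begin{proof}
We first recall that on every Stiefel or flag manifold, $Z$ is the only second-order critical point of $f_Z$ (compare \cite{HM}). On the Stiefel manifold, a critical point has the form $Y=ZQ$ with $Q$ symmetric and orthogonal. Suppose $Qe=-e$ for a unit vector $e$. If $n>p$, rotate $Ye$ towards a vector orthogonal to the columns of $Y$. If $n=p$, there is a second such eigenvector, and we rotate in the plane of the two. In both cases the second derivative of $f_Z$ is negative. On a flag manifold, $\iota(Y)$ and $\iota(Z)$ commute at a critical point. If they differ, they have two common eigenvectors on which their eigenvalues are oppositely ordered. Rotating this pair gives a negative second derivative.

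Let $\eta$ be a second-order critical point of $F$, and let $Y=\Exp\eta$. The gradient of $f_Z$ at $Y$ is orthogonal to $\im S$, so it equals $S'V$ for some $V\in K$. On a symmetric space, a Jacobi field vanishing at two points is the restriction of a Killing field \cite{BS}. Applied to the universal cover, this shows that $V$ is tangent to a curve on which $\Exp$ is constant. So $c(V,V,V)=0$, and by \eqref{eq:pos},
$$\Hess F(V,V)=0,\qquad \Hess F(V,\eta)=|S'V|^2 .$$
Semidefiniteness forces $S'V=0$. Hence $Y$ is a critical point of $f_Z$.

Write $Z=G\tY$ with $G\in\SO(n)$. The critical set of $f_Z$ is the translate by $G$ of that of $f_{\tY}$, which is a finite union of submanifolds. By parametric transversality, for almost every $G$ the map $\Exp$ is transverse to all the translated submanifolds. The tangent space of the one through $Y$ lies in the kernel of $\Hess f_Z$, and $\Hess f_Z$ is positive semidefinite on $\im S$. These two spaces span $T_YM$. So $\Hess f_Z$ is positive semidefinite at $Y$, and $Y=Z$.
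\end{proof}

The first paragraph of the proof also shows that, for every $M$ and $\alpha$, a spurious minimizer is a singular point of $\Exp$. None is shorter than the injectivity radius.

\section{Calculation of the constants for $3\times2$ frames}\label{sec:ex}
For $Y\in\St_{2,3}$, let $n_Y$ be the cross product of its columns.

\begin{proposition}
Let $M=\St_{2,3}$ and $\alpha\neq\frac12$. Suppose the angle $\varphi$ between $n_{\tY}$ and $n_Z$ lies in $(0,\pi)$. Put $a=(1-2\alpha)/(2\alpha)$, $s=\cos(\varphi/2)$ and $I(s)=\int_0^s(1+au^2)^{-1}du$. Then
$$c_0(Z)=\frac{|a|}{2\pi^2}\,I(s),\qquad c_1(Z)=\frac{|a|}{4\pi^2}\,\big(I(1)-I(s)\big).$$
The limiting proportion of spurious minimizers is $(I(1)-I(s))/(I(1)+I(s))$.
\end{proposition}
\begin{proof}
Here $r=2$. Put $u=\nu_2/(|a|\nu_1)$. The set $C_\nu$ is empty for $u>1$. For $0<u<1$ it consists of two circles in $U_0$, on which the unit axis of $\hA$ has height $\pm u$ and arbitrary azimuth $\psi$. Heights are measured along $n_{\tY}$. On either circle, for $Y=\Phi(\eta,\theta)$, the vector $n_Y$ is $n_{\tY}$ rotated by $\theta_1$ about this axis. Its height is $u^2+(1-u^2)\cos\theta_1$. The angle $\theta_2$ rotates the frame in its own plane. So $\Phi_\nu$ is regular where $\sin\theta_1\neq0$.

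Exclude the values $u=\cos(\varphi/2)$ and $u=\sin(\varphi/2)$. Points with $n_Y=-n_Z$ are then regular. They are not second-order critical for $F_\nu$, since $Y\neq Z$. Elsewhere
$$F_\nu=2-(1+n_Y\cdot n_Z)\cos(\theta_2-\chi),$$
with $\chi$ locally a smooth function of $(\theta_1,\psi)$. We are left with maximizing $n_Y\cdot n_Z$ over $(\theta_1,\psi)$.

If $\sin\theta_1\neq0$, the only second-order critical points are the solutions. There are two per circle if $u<s$, and none if $u>s$. Near $\theta_1=0$,
$$n_Y\cdot n_Z=\cos\varphi+\theta_1\sqrt{1-u^2}\,\sin\varphi\,\sin(\psi-\psi_0)+O(\theta_1^2)$$
for a constant $\psi_0$, so the critical points there are saddles. At $\theta_1=\pi$, the height of $n_Y$ has its nondegenerate minimum $2u^2-1$. There is a second-order critical point there exactly when $n_Y$ has the azimuth of $n_Z$ and $2u^2-1>\cos\varphi$, that is, $u>s$. It is nondegenerate.

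Thus the second-order critical points of $F_\nu$ are four nondegenerate solutions if $u<s$, and two nondegenerate minimizers of positive value if $s<u<1$. By \eqref{eq:avg}, long local minimizers of $F$ with frequency direction tending to that of $\nu$ can accumulate only at these points. So the argument for \eqref{eq:c0} counts both kinds. Finally, $|\eta|^2=\nu_1^2(1+au^2)$ and $d\nu=|a|\nu_1\,d\nu_1\,du$. The part of $D$ between $u$ and $u+du$ therefore has area $\frac12|a|(1+au^2)^{-1}du$. Multiplying by $4$ or $2$, dividing by $(2\pi)^2$ and integrating gives the formulas.
\end{proof}

For the embedded metric, $I(s)=\sqrt2\,\mathrm{artanh}(s/\sqrt2)$. About $23\%$ of the strict local minima are then spurious when the two planes are perpendicular. For every $\alpha\neq\frac12$, the proportion tends to $1$ as $\varphi\to\pi$.

\section{Conclusion}
We have found the growth rate of the number of geodesics between two points of a Stiefel or flag manifold, for the whole family of metrics. For every metric except the canonical one, the shooting objective has spurious minima of the same order of growth for almost every target. These results describe the landscape on large balls. They show that restarting a continuous descent at random in a large ball fails with probability bounded away from zero. They do not show that a solver started at the origin fails.

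For the canonical metric outside the symmetric cases, we have proved $c_1>0$ only on an open set of targets, and we do not know whether it holds almost everywhere. It would also be useful to know how the ratio $c_1/c_0$ behaves as $p$ grows.

\end{document}
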